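# How Many Records Does It Take to Achieve Non-Discrimination in Data Release?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal methods for discrimination removal estimate the effect of the protected attribute in every subpopulation and then correct it. This fails when subpopulations outnumber records. We determine how many records are needed to release a dataset of proportional size that agrees, in all but a small fraction of its rows, with an i.i.d. sample from the discrimination-free population. We assume discrete attributes, a known causal graph without hidden variables, a binary decision, a binary protected attribute without parents, and overlap. The answer is the *linkage size*, a pointwise multivariate information between the legitimate and the discriminatory mechanisms. One algorithm achieves it for every graph and population, and a local minimax lower bound matches it. The constant factors depend on the number of attributes, the overlap and the accuracy, but not on the domain sizes. The linkage size can be polynomially smaller than the number of subpopulations in every meaningful partition, and it can be a fractional power of the domain size. The results concern sample size; the algorithm takes exponential time as stated.

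## 1 Introduction

Discrimination prevention asks a data owner to modify historical decision records before releasing them for analysis. Zhang, Wu and Wu [1] gave this task a causal foundation. Let $C$ be the protected attribute and $E$ the decision. They identified the partitions that give meaningful evidence of direct discrimination, called *block sets*, and showed that the set $\mathbf Q=\mathrm{Par}(E)\setminus\{C\}$ controls all of them. Their removal algorithms, MGraph and MData, measure the risk difference in each subpopulation of $\mathbf Q$ and then reduce it.

This requires members of both groups in each subpopulation, which real data often lack. In the Adult dataset of [1], 136 of the 512 subpopulations are empty even after every attribute has been binarized. That paper relaxes its discovery criterion to allow for sampling noise. It does not address the corresponding question for removal: from how many records can non-discrimination be achieved at all?

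Two examples show that the natural guesses are wrong. Both are verified in Section 5, under the assumptions of Section 2.

**Example 1.** In the admission model of [1], gender influences the major, and admission depends on gender, major and test score. The number of records needed is proportional to the number of majors, however many test scores there are. Discrimination can therefore be removed from a dataset that is too small for anyone to discover it.

Here $\{\texttt{major}\}$ is a block set, which suggests that the smallest block set gives the answer. It does not.

**Example 2.** Let $A_1,A_2,A_3$ be parentless attributes with $k$ values each. A binary assessment $M_1$ depends on $C,A_1,A_2$, and a binary assessment $M_2$ depends on $C,A_2,A_3$. The decision depends on $C,M_1,M_2,A_1,A_3$. Every block set has at least $k^2$ subpopulations, and every mechanism that uses $C$ has at least $k^2$ parameters. Yet $\Theta(k^{3/2})$ records are necessary and sufficient.

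The reason is as follows. A repaired record of the protected group must combine legitimate mechanisms observed in that group with a decision observed in the other group. When the mechanisms cannot be estimated, the record has to be assembled from pieces of different individuals. What matters is whether the pieces can be fitted together in new ways.

We prove three results:

1. A removal algorithm succeeds once the number of records exceeds the linkage size of almost all individuals by a large constant factor (Theorem 3.1).
2. If the number of records falls short by a large constant factor for a fixed fraction of individuals, every algorithm fails on some nearby population (Theorem 4.1).
3. For populations with bounded dependence, the optimal number of records is given by an explicit graph formula (Theorem 5.1).

The decision may have descendants. The results also cover indirect discrimination through any chosen set of arcs leaving $C$.

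Section 2 sets up the model. Sections 3 and 4 prove sufficiency and necessity, and Section 5 derives the graphical criteria. Related work is in Section 6 and conclusions are in Section 7.

## 2 Modeling Data Release Using Causal Graph

Let $\mathcal G$ be a known DAG on $\{C\}\cup\mathbf W$, where $|\mathbf W|=d$ and all domains are finite. The protected attribute $C\in\{c^+,c^-\}$ has no parents. The decision $E\in\mathbf W$ is a binary child of $C$. A *population* $P$ is specified by one conditional probability table (CPT) per node. The data owner holds $n$ i.i.d. records from an unknown $P$.

For $Y\in\mathbf W$, let $\Pi_Y=\mathrm{Par}(Y)\setminus\{C\}$, with values denoted by $\pi$. Thus $\mathbf Q=\Pi_E$. The risk difference is $\Delta P|_{\mathbf q}=P(e^+|c^+,\mathbf q)-P(e^+|c^-,\mathbf q)$.

We assume *$\eta$-overlap* for a known $\eta\in(0,1/4]$. This means that, for all values and every child $Y$ of $C$,
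$$P(c)\ge\eta,\qquad P(e|c,\mathbf q)\ge\eta,\qquad P(y|c,\pi)\ge\eta\,P(y|c',\pi).$$
No lower bound is placed on the probability of a subpopulation.

The children of $C$ are divided into a set $\mathbf U\ni E$, whose use of $C$ is unfair, and a set $\mathbf L$, whose use of $C$ is legitimate. Direct discrimination, the subject of [1], is the case $\mathbf U=\{E\}$.

**Definition 2.1 (Repair).** The *discrimination-free population* $P^\circ$ is obtained by replacing $P(y|c,\pi)$ with $P(y|c^+,\pi)$ for every $Y\in\mathbf U$. More generally, fix a threshold $\tau\in[0,1/4]$. A *repair* of $P$ has the same CPTs as $P^\circ$ except at $E$. There it may use any CPT whose risk differences all lie in $[-\tau,\tau]$ and which agrees with the original CPT wherever $\Delta P|_{\mathbf q}=0$.

The population $P^\circ$ is an edge intervention [2]. For $\mathbf U=\{E\}$, the decision rules that MGraph and MData produce from the true population define repairs. In that case the total variation distance between $P$ and $P^\circ$ is $\sum_{\mathbf q}P(c^-,\mathbf q)\,\big|\Delta P|_{\mathbf q}\big|$. This exceeds the fraction of the population modified by MData by at most $\tau$. Our algorithm targets $P^\circ$, and our lower bound applies to every repair.

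**Definition 2.2 (Error).** The *error* of a random $m$-row table with respect to a population $P^*$ is the least expected fraction of rows in which it differs from a table of $m$ i.i.d. draws from $P^*$. The minimum is over all couplings of the two tables.

Small error expresses both non-discrimination and utility: the recipient holds a true sample from the repaired population, except for a few modified tuples.

### 2.1 Identifying Linked Mechanisms

Let $F_Y=\{Y\}\cup\Pi_Y$. For $R\subseteq\mathbf W$, let $F_R=\bigcup_{Y\in R}F_Y$. For an assignment $\mathbf w$ to $\mathbf W$, write $\mathbf w[R]$ for its restriction to $F_R$. This is the piece of the record that the mechanisms in $R$ read or write.

**Definition 2.3 (Linkage size).** For $P(\mathbf w)>0$ and $S\subseteq\mathbf W$ with $|S|\ge2$, let
$$K_S(\mathbf w)=\min_{\mathcal R}\left(\frac{P(\mathbf w[S])}{\prod_{R\in\mathcal R}P(\mathbf w[R])}\right)^{1/(|\mathcal R|-1)},$$
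where $\mathcal R$ ranges over the partitions of $S$ into at least two blocks. The *linkage size* $K(\mathbf w)$ is the maximum of $1$ and of $K_S(\mathbf w)$ over all $S$ that meet both $\mathbf U$ and $\mathbf L$.

Among $n$ records we expect $nP(\mathbf w[S])$ intact copies of $\mathbf w[S]$. We also expect about $n^{|\mathcal R|}\prod_R P(\mathbf w[R])$ ways to assemble it from different records according to $\mathcal R$. So $K_S(\mathbf w)$ is the sample size at which assembled copies catch up with intact ones.

Since $(|\mathcal R|+1)/(|\mathcal R|-1)\le3$, the definition has the following *stability* property. If two laws of $\mathbf W$ are pointwise within a factor $\Lambda$, their linkage sizes are within a factor $\Lambda^3$.

## 3 Discrimination Removal by Relinking

### 3.1 Sample Size Criterion

**Theorem 3.1.** For all $d,\eta$ there is $\rho>0$, and for every $\varepsilon>0$ there is $\delta\in(0,1)$, such that the following holds for every $\mathcal G$, every $\mathbf U$ and all domain sizes. If $P$ has $\eta$-overlap and
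$$\Pr\big(K(\mathbf W)\ge\delta n\big)\le\delta,$$
then Algorithm 2 releases at least $\rho n$ rows with error at most $\varepsilon$ with respect to $P^\circ$. The algorithm is given only the records, $\mathcal G$, $\mathbf U$ and $\eta$.

### 3.2 Removal Algorithm

We distinguish three *classes* of rows, $+$, $-$ and $\circ$. Their laws on $\mathbf W$ are
$$P_+=P(\cdot|c^+),\qquad P_-=P(\cdot|c^-),\qquad P_\circ=P^\circ(\cdot|c^-).$$
These laws and the marginal of $P$ on $\mathbf W$ are within a factor $\Lambda=\eta^{-d}$ of one another. Put $\lambda=1/(2+2\Lambda)$. Since $P^\circ(\cdot|c^+)=P_+$, only rows of class $\circ$ have to be synthesized.

Each class uses one *version* of the CPT of each child of $C$. An attribute in $\mathbf U$ uses its $c^-$ version only in class $-$. An attribute in $\mathbf L$ uses its $c^+$ version only in class $+$. All other attributes have a single version.

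The *donor classes* of $Y$ are the real classes that use the same version as class $\circ$. They are $\{+\}$ for $Y\in\mathbf U$, $\{-\}$ for $Y\in\mathbf L$, and $\{+,-\}$ otherwise.

The algorithm adds one attribute at a time to the synthetic rows. It mixes them with real rows, forgets how the pieces were linked, and links the pieces again at random.

> **Algorithm 1: Adding One Attribute (Extend)**
>
> **Input:** the next attribute $Y$ in a topological order; $N$ synthetic rows on the set $\mathbf X\subseteq\mathbf W$ of earlier attributes; $N$ fresh real records from each group.
>
> 1. For $i=1,\dots,N$, draw $s_i$ uniformly from the donor classes of $Y$ together with $\circ$. If $s_i=\circ$, let $\mathbf x_i$ be the $i$-th synthetic row. Otherwise read $(\mathbf x_i,y_i)$ from the $i$-th real record of class $s_i$. Put $D=(s_i,\mathbf x_i)_{i\le N}$ and $r_i=\mathbb 1\{s_i\ne\circ\}$.
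> 2. Let $T$ consist of the ordered list $\pi_1,\dots,\pi_N$ of the values of $\Pi_Y$ and, for each $Y'\in\mathbf X$, the table of counts of the pairs (version of $Y'$, value on $F_{Y'}$). The *fiber* is the set of all $N$-row tables over the same classes with the same $T$. Draw $\tilde D=(\tilde s_i,\tilde{\mathbf x}_i)_{i\le N}$ uniformly from the fiber.
> 3. Among the tables in the fiber whose first $i-1$ indicators are $r_1,\dots,r_{i-1}$, let $p_i$ be the fraction whose $i$-th indicator is $1$. If $p_i<\lambda$, row $i$ *fails*. Otherwise set $a_i=1$ with probability $\lambda r_i/p_i$, and $a_i=0$ with the remaining probability.
> 4. Return $(\tilde{\mathbf x}_i,y_i)$ for the first $\lceil\lambda N/4\rceil$ rows that do not fail and have $a_i=1$ and $\tilde s_i=\circ$. Abort if there are too few.

> **Algorithm 2: Removal by Relinking (Relink)**
>
> 1. Put $N=\lfloor\eta n/(4d)\rfloor$. From the first $\lfloor n/2\rfloor$ records, form $d$ disjoint batches with $N$ records of each group. Abort if this is impossible.
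> 2. Start with $N$ empty rows. Run Extend for each attribute of $\mathbf W$ in topological order, using a new batch each time. This leaves a predetermined number $m$ of rows.
> 3. Take $m$ records from the second half of the data. If the $i$-th has $C=c^+$, release it unchanged. Otherwise release $c^-$ together with the $i$-th synthetic row.
>
> After an abort, release $m$ arbitrary rows.

We write $\mathrm{KL}(A\,\|\,\mu)$ for the divergence of the law of $A$ from $\mu$. We write $\mathrm{KL}(A\mid B\,\|\,\mu)$ for the expected divergence of its conditional law given $B$, where $\mu$ may depend on $B$. Logarithms are natural. Besides the chain rule, data processing and Pinsker's inequality, we use three facts.

* **(F1)** Marton's inequality [3]: an $n$-row table $D$ can be coupled with a sample from $\mu^n$ so that the expected number of differing rows is at most $\sqrt{n\,\mathrm{KL}(D\|\mu^n)/2}$.
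* **(F2)** If the reference law is unchanged, conditioning on a further variable $B$ increases the divergence by a mutual information, which lies in $[0,H(B)]$.
* **(F3)** If a random set $I\subseteq[n]$ has $\mathbb E|I|=o(n)$, then $H(I)$ and $\mathbb E\log\binom n{|I|}$ are $o(n)$. Both are at most $n$ times the binary entropy of $\mathbb E|I|/n$.

*Proof of Theorem 3.1.* It suffices to show that the error tends to $0$ along any sequence of instances with $d,\eta$ fixed and $\delta\to0$. Put $K_0=\delta n=o(n)$. The hypothesis forces $K_0>1$, so $n\to\infty$. We use three lemmas, proved in Appendices A, B and C.

**Lemma 3.1.** If $K(\mathbf w)<K_0$, then $\mathbf W$ has a partition in which no block meets both $\mathbf U$ and $\mathbf L$, and any distinct blocks $R_1,\dots,R_j$ satisfy
$$P(\mathbf w[R_1\cup\dots\cup R_j])\le K_0^{\,j-1}\prod_{a=1}^jP(\mathbf w[R_a]).$$

**Lemma 3.2.** Let $\mu$ be the law of a row $(Z_0,\dots,Z_d)$ with finitely many values, and let $\mu_0$ be the law of $Z_0$. Suppose that an event $\Omega$ with $\mu(\Omega)=1-o(1)$, probability distributions $\nu_a$, and a number $1\le K_1=o(n)$ satisfy
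$$\mu(\Omega\cap\{Z_A=z_A\})\le K_1^{|A|-1}\prod_{a\in A}\nu_a(z_a)\tag{3.1}$$
for all $z$ and all $A\subseteq\{0,\dots,d\}$ with $|A|\ge2$. Let $D$ be a table with $\mathrm{KL}(D\|\mu^n)=o(n)$.

Then, possibly using extra randomness, one can choose $I\subseteq[n]$ with $\mathbb E|I|=o(n)$ and complement $J$ such that
$$\mathrm{KL}\big((Z_0^i)_{i\in J}\mid\mathcal F\,\big\|\,\mu_0^J\big)=o(n).$$
Here $\mathcal F$ consists of $I$, the rows $D_I$, and the histogram of each of the columns $1,\dots,d$ of $D_J$.

**Lemma 3.3.** Suppose $N=\Theta(n)$ and the synthetic input of Extend has divergence $o(N)$ from an i.i.d. sample of the marginal of $P_\circ$ on $\mathbf X$. Then Extend aborts with probability $o(1)$. Given that it does not abort, its output has divergence $o(N)$ from an i.i.d. sample of the marginal of $P_\circ$ on $\mathbf X\cup\{Y\}$.

Step 1 of Relink succeeds with probability $1-o(1)$. Given its success, the batches consist of independent samples from $P_+$ and $P_-$. The initial empty rows have divergence $0$.

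Applying Lemma 3.3 $d$ times shows that an abort has probability $o(1)$. It also shows that, given no abort, the final synthetic table has divergence $o(n)$ from $P_\circ^m$. For large $n$ we have $m\ge\rho n$, where $\rho=(\lambda/4)^d\eta/(8d)$. By (F1), the synthetic table has error $o(1)$ with respect to $P_\circ$.

Step 3 would turn an exact sample from $P_\circ^m$ into an exact sample from $(P^\circ)^m$, and it acts row by row. The released table therefore has error $o(1)$. ∎

## 4 Necessity of the Criterion

An algorithm designed for a single population needs no data, so a lower bound must concern a neighborhood of $P$. Let $P^\flat$ be $P$ with an independent uniform sign appended to the value of each attribute in $\mathbf W\setminus\{E\}$. A *$\Gamma$-neighbor* of $P$ is a population on $\mathcal G$, with these doubled domains and with $\eta$-overlap, that is pointwise within a factor $\Gamma$ of $P^\flat$.

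Appending the signs multiplies linkage sizes by a factor between $1$ and $2^d$. By stability, all neighbors therefore have the linkage sizes of $P$, up to a constant factor. Theorem 3.1 thus handles all of them at once with a smaller $\delta$. The next theorem shows that this order of sample size cannot be improved.

**Theorem 4.1.** For all $d,\eta$ there is $\Gamma$, and for all $\alpha,\rho\in(0,1]$ there are $\varepsilon,\delta>0$, such that the following holds. Suppose $P$ has $\eta$-overlap and
$$\Pr\big(K(\mathbf W)\ge n/\delta\big)\ge\alpha.$$
Consider any algorithm that maps $n$ records to a table of a given size $m\ge\rho n$. The algorithm may be randomized and may know $P$. Then, on some $\Gamma$-neighbor of $P$, its error exceeds $\varepsilon$ with respect to every repair of that neighbor.

*Proof.* By keeping a random subset of the released rows, we may assume $m\le n$.

*A linked set.* Define $P_0$ as follows. The attribute $C$ is uniform and independent of $\mathbf W$, the decision is a fair coin, and all other attributes use their $c^+$ versions. Then $P_0$ is within a factor $\Lambda_0=\eta^{-d-1}$ of $P$.

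Put $\beta=\alpha/(2^{d+1}\Lambda_0)$ and take $\delta<\Lambda_0^{-3}$. By stability, some $S$ meeting both $\mathbf U$ and $\mathbf L$ satisfies $K_S\ge n/(\delta\Lambda_0^3)$ with probability at least $2\beta$. Here both $K_S$ and the probability are computed under $P_0$.

Define $\mathbf w\langle R\rangle$ like $\mathbf w[R]$, but with $F_E$ replaced by $\mathbf Q$. The two differ at most in the binary attribute $E$, and only when $E\in R$. Put $\gamma=\beta/2^{d+1}$. For each $R$, the event $P_0(\mathbf w[R])<\gamma P_0(\mathbf w\langle R\rangle)$ has probability at most $2\gamma$.

Discarding these events leaves a set $\Omega$ with $P_0(\Omega)\ge\beta$. On $\Omega$, every partition $\mathcal R$ of $S$ into at least two blocks satisfies
$$\prod_{R\in\mathcal R}P_0(\mathbf w\langle R\rangle)\le K_2^{\,1-|\mathcal R|}P_0(\mathbf w[S]),\qquad K_2=\frac{\gamma n}{\delta\Lambda_0^3}.\tag{4.1}$$
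Call a value *rare* if its $P_0$-probability is at most $1/K_2$. Taking $\mathcal R=\{\{Y\},S\setminus\{Y\}\}$ shows that $\mathbf w\langle Y\rangle$ is rare for all $\mathbf w\in\Omega$ and $Y\in S$. Hence $\mathbf w[S]$ is rare too.

*The hard populations.* Fix $U\in S\cap\mathbf U$ and $L\in S\cap\mathbf L$. For $Y\ne E$, let $b_Y$ be the appended sign. Let $b_E=e$ be the decision coded as $\pm1$. We continue to write $\mathbf w$ for the values without the appended signs.

The *key* of $Y\in S$ is $(c,\mathbf w\langle Y\rangle)$ if $Y\in\{U,L\}$, and $\mathbf w\langle Y\rangle$ otherwise. Let $h_Y$ assign a sign to each key. Put $\theta_U=1/2$ and $\theta_Y=1/8$ for $Y\ne U$, and define
$$P_h=P_0^\flat\cdot\prod_{Y\in S}\big(1+\theta_Y\,b_Y\,h_Y(\mathrm{key}_Y)\big).$$
Each factor modifies one CPT and preserves its normalization. The population $P_h$ has $1/4$-overlap, so it is a $\Gamma$-neighbor of $P$ for $\Gamma=2^d\Lambda_0$. Under $P_h$ and under any of its repairs, the law of $\mathbf w$ is at most $2P_0$, because only the coin generating $E$ affects it.

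Suppose that for every $h$ the error is at most $\varepsilon$ with respect to some repair. Draw all signs of $h$ independently and uniformly. Couple the released table optimally with a *reference table* drawn i.i.d. from that repair. Let $\hat v$ and $v^*$ be the rows of the two tables at a common uniformly random position, so that $\Pr(\hat v\ne v^*)\le\varepsilon$. Let $\hat{\mathbf w}$ be the $\mathbf w$-part of $\hat v$, and put $\xi=\varepsilon+2n/(\rho K_2)$.

Call $\mathbf w[S]$ *assembled* if there are a partition $\mathcal R$ of $S$ into at least two blocks and distinct input records, one for each $R\in\mathcal R$, that contain the values $\mathbf w\langle R\rangle$. The next two lemmas are proved in Appendices D and E.

**Lemma 4.1.** Let $\phi$ be a projection onto some attributes. Let $\mathcal A$ be any random set of rare values of $\phi$. Then
$$\Pr(\phi(\hat{\mathbf w})\in\mathcal A)\le\varepsilon+\frac{\mathbb E|\mathcal A|+n^2/K_2}{m}.$$

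**Lemma 4.2.** With probability at least $\beta/16-34d\xi$, we have $\hat{\mathbf w}\in\Omega$ and $\hat{\mathbf w}[S]$ is assembled.

Let $\mathcal A$ be the set of assembled values $\mathbf w[S]$ with $\mathbf w\in\Omega$. For small $\delta$ we have $K_2\ge2n$, and (4.1) gives
$$\mathbb E|\mathcal A|\le\sum_{\mathcal R}\sum_{\mathbf w[S]}(2n)^{|\mathcal R|}K_2^{\,1-|\mathcal R|}P_0(\mathbf w[S])\le\frac{4d^dn^2}{K_2}.$$
The two lemmas now give $\beta/16\le(34d+3d^d)\xi$. Since $n/K_2=\delta\Lambda_0^3/\gamma$, this is false for small $\varepsilon$ and $\delta$. ∎

## 5 Graphical Criteria

### 5.1 Populations with Bounded Dependence

Let $k_Y\ge2$ be the domain size of $Y$, and let $k(R)=\prod_{Y\in F_R}k_Y$. Define
$$\kappa(\mathcal G)=\max_S\ \min_{\mathcal R}\left(\frac{\prod_{R\in\mathcal R}k(R)}{k(S)}\right)^{1/(|\mathcal R|-1)},$$
with $S$ and $\mathcal R$ as in Definition 2.3. If $\mathbf L$ is empty, put $\kappa(\mathcal G)=1$.

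Say that $P$ has *dependence at most $\Gamma'$* if $P(\mathbf w)\le\Gamma'\prod_Y\mu_Y(w_Y)$ for some distributions $\mu_Y$. Suppose that only parentless attributes have large domains. Then every population has bounded dependence: take $\mu_Y$ to be the true marginal at parentless attributes and uniform elsewhere, and take $\Gamma'$ to be the product of the other domain sizes.

**Theorem 5.1.** Fix $d$, $\eta$, a constant $\Gamma'\ge\Gamma$, the rate $\rho$ of Theorem 3.1, and a sufficiently small $\varepsilon>0$. Over populations with $\eta$-overlap and dependence at most $\Gamma'$, releasing $\rho n$ rows with error at most $\varepsilon$ takes $n=\Theta(\kappa(\mathcal G))$ records. The upper bound holds for the target $P^\circ$, and the lower bound holds for any choice of repairs.

*Proof.* Fix $\gamma\in(0,1)$. Except with probability $(2^d+d\Gamma')\gamma$, we have
$$P(\mathbf w[R])\ge\gamma\prod_{Y\in F_R}\mu_Y(w_Y)\ \text{ for all }R,\qquad\mu_Y(w_Y)\ge\gamma/k_Y\ \text{ for all }Y.$$
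Given a partition $\mathcal R$ of $S$, let $j_Y\le|\mathcal R|$ count the blocks $R$ with $Y\in F_R$. On the event above,
$$\frac{P(\mathbf w[S])}{\prod_RP(\mathbf w[R])}\le\Gamma'\gamma^{-|\mathcal R|}\prod_{Y\in F_S}(k_Y/\gamma)^{j_Y-1}.$$
Hence $K(\mathbf w)\le\Gamma'\gamma^{-d-2}\kappa(\mathcal G)$. For small $\gamma$, Theorem 3.1 gives the upper bound.

For the lower bound, apply Theorem 4.1 with $\alpha=1$ to the uniform population in which each $Y\ne E$ has $\lfloor k_Y/2\rfloor\ge k_Y/3$ values. Its linkage size is at least $3^{-d}\kappa(\mathcal G)$ everywhere. Its neighbors fit in the original domains and have dependence at most $\Gamma$. ∎

### 5.2 Comparison with Block Sets

Let $\mathcal G'$ be $\mathcal G$ without the arc $C\to E$. A block set [1] is a set of non-descendants of $E$ that $d$-separates $C$ from $E$ in $\mathcal G'$. The next result needs no bound on dependence.

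**Theorem 5.2.** Let $\mathbf U=\{E\}$, and suppose every other attribute is an ancestor of $E$. Let $\mathbf B$ be any block set, with $k_{\mathbf B}$ value assignments. For fixed $d,\eta,\varepsilon$, Relink has error at most $\varepsilon$ on every population with $\eta$-overlap, using $O(k_{\mathbf B})$ records.

*Proof.* We use the moralization criterion [4]. It states that $\mathbf B$ $d$-separates $C$ from $E$ exactly when it separates them in the moral graph of the smallest ancestral set containing $C$, $E$ and $\mathbf B$. Here that set consists of all nodes.

Delete $\mathbf B$ from the moral graph of $\mathcal G'$, and let $H$ be the component of $C$. Take $S$ meeting both $\mathbf U$ and $\mathbf L$. Let $R_1$ consist of those $Y\in S$ for which $Y$ or one of its parents in $\mathcal G'$ lies in $H$, and let $R_2=S\setminus R_1$.

A node and its parents form a clique. Hence $S\cap\mathbf L\subseteq R_1$, $E\in R_2$, $F_{R_1}\subseteq H\cup\mathbf B$, and $F_{R_2}\cap H=\emptyset$. Since $P^\circ$ factorizes over $\mathcal G'$, the pieces $u=\mathbf w[R_1]$ and $u'=\mathbf w[R_2]$ are independent given $\mathbf B$ under $P^\circ$.

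By the Cauchy–Schwarz inequality, $P^\circ(u,u')^2\le P^\circ(u')\sum_{\mathbf b}P^\circ(u|\mathbf b)^2P^\circ(\mathbf b,u')$. Computing $K_S$ and its mean under $P^\circ$, we get
$$\mathbb EK_S\le\sum_{u,u'}\frac{P^\circ(u,u')^2}{P^\circ(u)P^\circ(u')}\le\sum_{\mathbf b}\sum_uP^\circ(u|\mathbf b)P^\circ(\mathbf b|u)\le k_{\mathbf B}.$$
On $\mathbf W$, the laws $P$ and $P^\circ$ are within a factor $\Lambda$. By stability, $\mathbb EK(\mathbf W)=O(k_{\mathbf B})$ under $P$. Markov's inequality and Theorem 3.1 finish the proof. ∎

### 5.3 The Examples

In Example 1, $\{\texttt{major}\}$ is a block set and $\kappa(\mathcal G)$ is the number of majors. Theorems 5.1 and 5.2 give the stated sample size.

Discovery can need far more records. Let the attributes other than $E$ be independent and uniform, and let $P(e^+|c,\mathbf q)=1/2\pm1/4$. Draw the signs at random, either once for each $\mathbf q$ or once for each pair $(c,\mathbf q)$. The first population has no discrimination. In the second, about half of the subpopulations have risk difference $\pm1/2$. The two samples have the same law as long as no $\mathbf q$ repeats, so discovery needs $\Omega(\sqrt{k_{\mathbf Q}})$ records.

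Example 2 is the case $\ell=3$ of the following family, with $\mathbf U=\{E\}$. Let $A_1,\dots,A_\ell$ be parentless with $k$ values each. For $j<\ell$, let the binary attribute $M_j$ have parents $C,A_j,A_{j+1}$. Let $E$ have parents $C,M_1,\dots,M_{\ell-1},A_1,A_\ell$.

A block set must contain every $M_j$. This opens the paths $C\to M_1\leftarrow A_1\to E$ and $C\to M_{\ell-1}\leftarrow A_\ell\to E$, so it must also contain $A_1$ and $A_\ell$. It therefore has at least $k^2$ subpopulations.

We now compute $\kappa(\mathcal G)$, ignoring the constant factors from binary attributes. If $S$ contains some $A_j$, splitting off $A_j$ gives at most $k$. Otherwise, view $M_1,\dots,M_{\ell-1},E$ as the vertices of a cycle whose edges are the $A_j$. The ratio for a partition is then $k$ raised to the number of edges joining different blocks.

A proper subset of the cycle can be split by cutting at most one edge. A partition of the whole cycle into $j\ge2$ blocks cuts at least $j$ edges, with equality for singletons. By Theorem 5.1, the number of records needed over all populations with $\eta$-overlap is therefore
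$$\Theta\big(k^{\ell/(\ell-1)}\big).$$

## 6 Related Work

Removal methods based on conditioning correct the data within subpopulations [1, 5, 6]. Methods based on causal models fit the mechanisms and then modify the unfair ones [1, 7, 8, 9, 10]. To our knowledge, the optimal sample size for this task had not been determined.

The closest sample bounds are those of Bhattacharyya et al. [11] for learning and sampling interventional distributions. Their algorithms run in polynomial time on sparse graphs and allow hidden variables. Their bounds grow at least as fast as the CPTs, and they show that learning requires this on some graphs. Example 2 shows that releasing a dataset of proportional size can be polynomially cheaper. The idea of correcting samples without learning their distribution is due to Canonne, Gouleakis and Rubinfeld [12].

The quantity $\log K_S$ is a pointwise form of the partition formula of Csiszár and Narayan [13], known as multivariate mutual information or shared information. Lemma 3.1 follows the optimal-partition idea behind info-clustering [14]. Wang and Hu [15] recently showed that shared information and its clusters govern the recovery of a planted multi-view matching. Grouping candidate tuples by their source rows, as we do in Appendix B, also appears in their analysis. Detection for two views is treated in [16]. These papers recover or detect a linkage. Our task is to generate correctly distributed records from unknown mechanisms, and to locate the required sample size within a constant factor.

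Resampling a table with fixed margins goes back to data swapping [17] and exact conditional tests [18]. Recombining records along a causal graph is used for data augmentation in [19]. The weights $1/p_i$ are a sequential form of Rosenbaum's propensity scores conditional on a sufficient statistic [20]. The coding step in Appendix B adapts Radhakrishnan's entropy proof of Brégman's theorem [21].

## 7 Conclusions and Future Work

For a known causal graph and under overlap, the linkage size determines, up to constant factors, how many records are needed to release a discrimination-free dataset of proportional size. Neither the unfair mechanisms nor the legitimate ones have to be learnable, and no block set has to be well populated.

Three limitations remain. First, Extend is defined through a fiber, and enumerating that fiber takes exponential time. We do not know whether the same sample size is achievable in polynomial time for every graph. Second, our constants, including the release rate $\rho$, deteriorate rapidly with $d$, so the results describe a fixed graph with large domains. Third, unknown graphs and hidden confounders are not covered.

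## References

[1] L. Zhang, Y. Wu, X. Wu. Achieving non-discrimination in data release. arXiv:1611.07438; KDD, 2017.

[2] I. Shpitser, E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Ann. Statist.*, 2016.

[3] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[4] S. Lauritzen, A. P. Dawid, B. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.

[5] I. Žliobaitė, F. Kamiran, T. Calders. Handling conditional discrimination. ICDM, 2011.

[6] B. Salimi, L. Rodriguez, B. Howe, D. Suciu. Interventional fairness: causal database repair for algorithmic fairness. SIGMOD, 2019.

[7] L. Zhang, Y. Wu, X. Wu. A causal framework for discovering and removing direct and indirect discrimination. IJCAI, 2017.

[8] R. Nabi, I. Shpitser. Fair inference on outcomes. AAAI, 2018.

[9] B. van Breugel, T. Kyono, J. Berrevoets, M. van der Schaar. DECAF: generating fair synthetic data using causally-aware generative networks. NeurIPS, 2021.

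[10] S. Golob, S. Pentyala, M. De Cock. Portable causal fairness across synthetic data generator families. arXiv:2609.03180, 2026.

[11] A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. ICML, 2020.

[12] C. Canonne, T. Gouleakis, R. Rubinfeld. Sampling correctors. *SIAM J. Comput.*, 2018.

[13] I. Csiszár, P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Inform. Theory*, 2004.

[14] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, T. Liu. Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, 2016.

[15] R. Wang, J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[16] S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

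[17] T. Dalenius, S. Reiss. Data-swapping: a technique for disclosure control. *J. Statist. Plann. Inference*, 1982.

[18] P. Diaconis, B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

[19] T. Teshima, M. Sugiyama. Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. UAI, 2021.

[20] P. Rosenbaum. Model-based direct adjustment. *J. Amer. Statist. Assoc.*, 1987.

[21] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

# Appendices

## A Proof of Lemma 3.1

Choose a partition of $\mathbf W$ that maximizes $\prod_R\big(K_0P(\mathbf w[R])\big)$. Merging blocks cannot increase this product, which gives the stated inequality.

Splitting a block $S$ according to a partition $\mathcal R$ cannot increase it either. Thus $K_0P(\mathbf w[S])\ge\prod_{R\in\mathcal R}K_0P(\mathbf w[R])$. It follows that $K_S(\mathbf w)\ge K_0$ for every block $S$ with at least two elements. Since $K(\mathbf w)<K_0$, no block meets both $\mathbf U$ and $\mathbf L$. ∎

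## B Proof of Lemma 3.2

*Step 1: pruning.* Choose $\gamma\to0$ so that $K'=K_1/\gamma^2=o(n)$. As long as some value $z_a$ satisfies $0<\mu(\Omega\cap\{Z_a=z_a\})<\gamma\nu_a(z_a)$, remove $\{Z_a=z_a\}$ from $\Omega$. No value is removed twice, so $\Omega$ loses mass at most $(d+1)\gamma$. Condition (3.1) remains true.

Put $\mu'=\mu(\cdot|\Omega)$ and
$$\ell_A(z)=\frac{\mu'(z_A)}{\prod_{a\in A}\mu'(z_a)},\qquad\ell=\ell_{\{0,\dots,d\}}.$$
On the support of $\mu'$ we have $\ell_A\le K_1^{|A|-1}\gamma^{-|A|}$ for $|A|\ge2$, and $\ell_A=1$ for $|A|=1$. Therefore
$$\ell_A\le (K')^{|A|-1}\quad\text{for all nonempty }A.\tag{B.1}$$

*Step 2: the exceptional rows.* By (F1), couple $D$ with a sample from $\mu^n$. Replace the rows of that sample that lie outside $\Omega$ by fresh draws from $\mu'$. This gives a table $D'\sim(\mu')^n$.

Let $I$ be the set of rows where $D$ and $D'$ differ, so $\mathbb E|I|=o(n)$. Put $\mathcal H=(I,D_I)$. By (F2), (F3) and the chain rule, $\mathrm{KL}(D_J\mid\mathcal H\,\|\,\mu^J)=o(n)$. The rows of $D_J$ lie in $\Omega$, where $\mu'\ge\mu$. Hence also
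$$\mathrm{KL}(D_J\mid\mathcal H\,\|\,(\mu')^J)=o(n).\tag{B.2}$$

*Step 3: shuffling.* Permute the columns $1,\dots,d$ of $D_J$ by independent uniform permutations $\sigma=(\sigma_1,\dots,\sigma_d)$ of $J$, one for each column. Call the result $\bar D$. Let $\Psi$ be its divergence, given $\mathcal H$, from the law in which all entries are independent with the marginals of $\mu'$.

Given $\mathcal H$, the pairs $(\bar D,\sigma)$ and $(D_J,\sigma)$ determine each other. So
$$H(\bar D|\mathcal H)=H(D_J|\mathcal H)+d\,\mathbb E\log|J|!-H(\sigma|\bar D,\mathcal H).$$
Together with (B.2), this gives
$$\Psi=o(n)+\mathbb E\sum_{i\in J}\log\ell(D_i)-d\,\mathbb E\log|J|!+H(\sigma|\bar D,\mathcal H).$$

We bound the last entropy by the cross-entropy of a guess. Go through $i\in J$ in decreasing order. Guess the positions of the $d$ permuted entries of row $i$ among the positions not yet assigned. Give each choice probability proportional to the value of $\ell$ on the row it would form, using an arbitrary rule if all these values vanish.

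When the earlier guesses are correct, the unassigned positions hold the entries of the rows in $J\cap[i]$. The correct choice then has probability at least $\ell(D_i)/V_i$, where
$$V_i=\sum_{j_1,\dots,j_d\in[i]}\ell\big(Z_0^i,Z_1^{j_1},\dots,Z_d^{j_d}\big)$$
is computed in $D'$. The terms $\log\ell(D_i)$ therefore cancel in $\Psi$. Since $\prod_{i\in J}i\le\binom n{|I|}\,|J|!$, fact (F3) yields
$$\Psi\le o(n)+\mathbb E\sum_{i\in J}\log(V_i/i^d).\tag{B.3}$$

*Step 4: the mean of $V_i$.* The equalities among the indices $(i,j_1,\dots,j_d)$ define a partition $\mathcal R$ of $\{0,\dots,d\}$. At most $i^{|\mathcal R|-1}$ terms of $V_i$ have a given partition. By (B.1), each such term has mean
$$\sum_z\ell(z)\prod_{A\in\mathcal R}\mu'(z_A)=\sum_z\mu'(z)\prod_{A\in\mathcal R}\ell_A(z)\le (K')^{d+1-|\mathcal R|}.$$
When a partition is built one element at a time, each of $1,\dots,d$ either opens a block or joins one of at most $d$ blocks. Hence
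$$\mathbb E\,V_i/i^d\le\sum_{\mathcal R}(K'/i)^{d+1-|\mathcal R|}\le(1+dK'/i)^d.$$

The function $\varphi(y)=2\log\frac{1+y}2$ is increasing and concave. It satisfies $\varphi(y)\ge\max(\log y,-2\log2)$, and $\varphi(y)\le2\log y$ for $y\ge1$. Using (B.3), Jensen's inequality and $\log(1+y)\le\sqrt y$, we obtain
$$\Psi\le o(n)+2\log2\cdot\mathbb E|I|+\sum_{i=1}^n\mathbb E\varphi(V_i/i^d)\le o(n)+2d\sum_{i=1}^n\sqrt{dK'/i}=o(n).$$

*Step 5: conclusion.* By the chain rule, column $0$ has divergence at most $\Psi$ from $(\mu_0')^J$, given $\mathcal H$ and the other columns of $\bar D$. These determine $\mathcal F$, so by (F2) the same bound holds given $\mathcal F$. Finally, $\mu_0'\le\mu_0/\mu(\Omega)$. Changing the reference law to $\mu_0^J$ therefore adds at most $n\log(1/\mu(\Omega))=o(n)$. ∎

## C Proof of Lemma 3.3

Let $\mu$ be the law of $(s,\mathbf x)$, where $s$ is uniform on the pooled classes and $\mathbf x\sim P_s$. Data processing gives $\mathrm{KL}(D\|\mu^N)=o(N)$. The $\mu^N$-probability of a table is a constant times a product of CPT entries whose exponents are counts in $T$. So, under $\mu^N$, the conditional law given $T$ is uniform on the fiber.

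*Step 1: applying Lemma 3.2.* Assign a *type* $t(\mathbf w)$ to each full record. If $K(\mathbf w)<K_0$, the type is a partition given by Lemma 3.1. Otherwise it is the partition into singletons, marked as bad. List the blocks of each type as $R_0,\dots,R_d$, with $Y\in R_0$, padding the list with empty sets.

For the analysis, attach to each row of $D$ an independent type drawn from $P(t|\mathbf x)$, and extend $\mu$ in the same way. This leaves the divergence unchanged. Let $Z_a$ consist of $s$, $t$ and the restriction of $\mathbf x$ to $F_{R_a}\cap\mathbf X$. Together, $Z_0,\dots,Z_d$ determine the row. Let $\Omega$ be the event that $t$ is not bad. Then $\mu(\Omega)\ge1-\Lambda\delta$.

Fix a type $t$ that is not bad, a nonempty index set $A$, and arbitrary values $u_a$ on $F_{R_a}$. Then
$$P\big(t(\mathbf W)=t,\ \mathbf W[R_a]=u_a\text{ for }a\in A\big)\le K_0^{|A|-1}\prod_{a\in A}P(u_a).$$
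Indeed, either the left side is zero, or Lemma 3.1 applies to a record of type $t$ with these values. Summing over the coordinates outside $\mathbf X$, separately in each $u_a$, gives the same inequality for the restrictions to $\mathbf X$.

Let $M$ be the number of possible pairs $(s,t)$, which is bounded in terms of $d$. Let $\nu_a(s,t,u)=P(u)/M$, where $u$ is a value on $F_{R_a}\cap\mathbf X$. Since $\mu(s,t,\mathbf x)\le\Lambda P(t,\mathbf x)$, condition (3.1) holds with $K_1=\Lambda M^2K_0=o(N)$. Take $I$, $J$ and $\mathcal F$ from Lemma 3.2.

*Step 2: few rows fail.* The block $R_0$ misses $\mathbf L$ or misses $\mathbf U$. Put $b=\mathbb 1\{s=-\}$ if it misses $\mathbf L$, and $b=\mathbb 1\{s=+\}$ otherwise. In both cases $b$ determines the version of every attribute in $R_0$. Let $\zeta$ be $Z_0$ with $s$ replaced by $b$. It has two properties.

First, $(\mathcal F,\zeta_J)$ determines $T$. The rows in $I$ are known in full. For a row in $J$, $\zeta_i$ contains $\pi_i$. Among the rows in $J$ of a given type, the counts for $Y'\in R_a\cap\mathbf X$ are read from histogram $a$ if $a\ge1$, and from $\zeta_J$ if $a=0$.

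Second, $\mu(s\ne\circ\mid\zeta)\ge1/(1+\Lambda)=2\lambda$. To see this, note that class $\circ$ has $b=0$, and so does some donor class. If $R_0$ misses $\mathbf L$, then $Y\notin\mathbf L$ and $+$ is a donor class. Otherwise $Y\notin\mathbf U$ and $-$ is a donor class. The law of that class is at least $P_\circ/\Lambda$.

Let $\hat p_i=\Pr(r_i=1\mid\mathcal F,\zeta_J,r_{<i})$. Lemma 3.2, the chain rule and Pinsker's inequality give
$$\mathbb E\sum_{i\in J}\big(\hat p_i-\mu(s\ne\circ\mid\zeta_i)\big)^2=o(N).$$
By the second property and $\mathbb E|I|=o(N)$, it follows that $\sum_{i\le N}\mathbb E(2\lambda-\hat p_i)_+^2=o(N)$. By the first property and Jensen's inequality, the same bound holds for $\bar p_i=\Pr(r_i=1\mid T,r_{<i})$.

The algorithm's $p_i$ is this last conditional probability, computed under $\mu^N$. The chain rule and Pinsker's inequality therefore give
$$2\sum_i\mathbb E(\bar p_i-p_i)^2\le\mathrm{KL}(D\|\mu^N)=o(N).$$
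So the set $\Phi=\{i:p_i<\lambda\}$ of failed rows has $\mathbb E|\Phi|=o(N)$.

*Step 3: the law of the output.* Let $g(y|\pi)$ be the version of the CPT of $Y$ used by class $\circ$ and by the donor classes. For the analysis, draw an independent $y_i\sim g(\cdot|\pi_i)$ when $s_i=\circ$. Also draw an independent $a_i\sim\mathrm{Bernoulli}(\lambda)$ when $i\in\Phi$. Given $D$, all the $y_i$ are then independent with laws $g(\cdot|\pi_i)$. The table $O=(\tilde s_i,\tilde{\mathbf x}_i,y_i,a_i)_{i\le N}$ is obtained from $D$ by a fixed Markov kernel.

Suppose first that $D\sim\mu^N$. Then $\tilde D\sim\mu^N$, and $\tilde D$ has the same list $\pi_1,\dots,\pi_N$ as $D$. Given $T$, the three objects $\tilde D$, $(y_i)$ and $(a_i)$ are independent. Moreover,
$$\Pr(a_i=1\mid T,r_{<i},a_{<i})=\lambda,$$
since this probability is $p_i\cdot\lambda/p_i$ when row $i$ does not fail. So the rows of $O$ are i.i.d. with law $\mu(s,\mathbf x)g(y|\pi)\otimes\mathrm{Bernoulli}(\lambda)$.

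For the actual $D$, data processing shows that $O$ has divergence $o(N)$ from this product law. By (F1) and the law of large numbers, with probability $1-o(1)$ at least $\lambda N/3-o(N)$ rows have $a_i=1$ and $\tilde s_i=\circ$. Together with Step 2, this shows that an abort has probability $o(1)$.

Now condition on $(\tilde s_i,a_i)_{i\le N}$ and on $\Phi$. By the chain rule, (F2) and (F3), the table $(\tilde{\mathbf x}_i,y_i)_{i\le N}$ has conditional divergence $o(N)$ from $\bigotimes_iP_{\tilde s_i}(\mathbf x)g(y|\pi)$. The conditioning determines whether the algorithm aborts and which rows it returns. Each returned row has reference law $P_\circ(\mathbf x)g(y|\pi)=P_\circ(\mathbf x,y)$. By data processing and convexity, the divergence of the output given no abort is at most $o(N)/\Pr(\text{no abort})=o(N)$. ∎

## D Proof of Lemma 4.1

The number of reference rows with $\phi\in\mathcal A$ is at most $|\mathcal A|$ plus the number of pairs of reference rows that share a rare value of $\phi$. Given $h$, the reference rows are i.i.d., and each rare value has probability at most $2/K_2$. The expected number of such pairs is thus at most $m^2/K_2\le n^2/K_2$. Divide by $m$ and add $\Pr(\hat v\ne v^*)\le\varepsilon$. ∎

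## E Proof of Lemma 4.2

The released row is computed from the input and independent randomness. Given the input and $\hat v$, the law of $h$ is therefore its posterior given the input. The likelihood factorizes over keys. So the posterior mean of a sign of $h_Y$ is $0$ if its key is absent from the input, and $\pm\theta_Y$ if its key occurs exactly once.

*Step 1: the piece of $U$ comes from the other group.* Let $\bar c$ be the value opposite to $c$. Define
$$\psi=\mathbb 1\{\mathbf w\in\Omega\}\;b_U\;h_U(\bar c,\mathbf w\langle U\rangle).$$
We claim that $\mathbb E\psi(v^*)\ge\beta/16$.

Suppose $U\ne E$. Then the CPT of $E$ does not depend on $c$, so the repair leaves it unchanged. The law of $(c,\mathbf w)$ does not involve $h_U$, and its average over $h$ is $P_0$. Given $(c,\mathbf w)$, the repaired sign $b_U$ has mean $h_U(c^+,\mathbf w\langle U\rangle)/2$. Thus $c=c^-$ contributes $P_0(\Omega)/4$, and $c=c^+$ contributes $0$.

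Suppose $U=E$, and fix $h$ and $\mathbf w$. Let $f_\pm$ be the repaired probability of the decision $e$ recorded in $\mathbf w$, given $c^\pm$ and the values in $\mathbf w$ that precede $E$. The repaired probability of $(c^\pm,\mathbf w)$ is $P_0(\mathbf w)f_\pm$. Hence
$$\mathbb E\psi(v^*)=\sum_{\mathbf w\in\Omega}P_0(\mathbf w)\,\mathbb E\big[e\,f_+h_E(c^-,\mathbf q)+e\,f_-h_E(c^+,\mathbf q)\big].$$
There are two cases, each of probability $1/2$.

* The two signs have a common value $\chi$. The repair then leaves these rows of the CPT unchanged, so $f_\pm=(1+e\chi/2)/2$. The bracket equals $e\chi+1/2$, whose mean is $1/2$.
* The two signs differ. The bracket is then at least $-|f_+-f_-|$. Among the appended signs of the parents of $E$, only $b_L$ can have a law that depends on $c$. Its two laws are within total variation distance $1/8$. Hence $|f_+-f_-|\le\tau+1/8\le3/8$.

The bracket has mean at least $1/4-3/16=1/16$, which proves the claim.

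Since $|\psi|\le1$, we get $\mathbb E\psi(\hat v)\ge\beta/16-2\varepsilon$. Let $\mathcal E$ be the event that $\hat{\mathbf w}\in\Omega$ and some input record from the group opposite to that of $\hat v$ contains $\hat{\mathbf w}\langle U\rangle$. The posterior mean of $\psi(\hat v)$ vanishes outside $\mathcal E$. Therefore $\Pr(\mathcal E)\ge\beta/16-2\varepsilon$.

*Step 2: the other pieces also come from the input.* Fix $Y\in S\setminus\{U\}$, and call a row rare if its value $\mathbf w\langle Y\rangle$ is rare. The expected number of rare values that occur at least twice in the input is at most $n^2/K_2$. By Lemma 4.1, $\hat{\mathbf w}\langle Y\rangle$ is such a value with probability at most $\xi$.

Let $\psi_Y=\mathbb 1\{\text{rare}\}\,b_Y\,h_Y(\mathrm{key}_Y)$. The repair does not change the CPT of $Y$, because either $Y\notin\mathbf U$ or this CPT does not depend on $c$. Thus $\mathbb E\psi_Y(v^*)=\frac18\Pr(v^*\text{ rare})$. Passing to $\hat v$ and using the posterior means, we get
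$$\tfrac18\Pr(\hat v\text{ rare})-3\varepsilon\le\mathbb E\psi_Y(\hat v)\le\tfrac18\Pr(\hat v\text{ rare and its key occurs once})+\xi.$$
So $\hat v$ is rare with its key absent from the input with probability at most $8(3\varepsilon+\xi)\le32\xi$.

*Step 3: assembly.* Rows in $\Omega$ are rare for every $Y\in S$. Hence, with probability at least $\beta/16-2\varepsilon-32d\xi\ge\beta/16-34d\xi$, the event $\mathcal E$ holds and the keys of $\hat v$ for all $Y\in S\setminus\{U\}$ occur in the input.

On this event, choose for $U$ the input record provided by $\mathcal E$. For every other $Y\in S$, choose an input record containing its key. The key of $L$ includes the protected value of $\hat v$, so the records chosen for $U$ and $L$ belong to different groups. Grouping the elements of $S$ by their chosen record gives a partition with at least two blocks. Thus $\hat{\mathbf w}[S]$ is assembled. ∎
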